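# Lyapunov analyses of stochastic gradient flows by time dilation, and how long they survive discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Itô's formula adds a Hessian term to any Lyapunov function that contains the objective. Analyses of stochastic gradient flows therefore rely on smoothness or on averaging, or lose a logarithm. We remove this term by coupling the flow with a time-dilated copy of itself, and we characterize the resulting Lyapunov functions by a small linear matrix inequality. For additive noise with any covariance $\Sigma$ and any differentiable convex $f$, we obtain
$$\mathbf E f(X_t)-f_\star\leqslant \frac{\|x_0-x_\star\|^2}{4t}+\frac9{16}\,\gamma\operatorname{Tr}\Sigma ,$$
which is within a factor $9/8$ of the worst case. Bounds of optimal order follow for diminishing step sizes and for finite sums. We then show that stochastic gradient descent with Gaussian noise on an $L$-smooth function inherits this guarantee, in any dimension, for $\exp(c(\gamma L)^{-1/4})$ iterations. It does not inherit it forever: however small the step size $\gamma$, the worst case of the algorithm grows like the logarithm of the horizon, while that of its continuous-time model stays bounded.

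## 1. Introduction

We consider the problem
$$\min_{x\in\mathbf R^d}f(x),$$
where $f$ is convex, differentiable, and known through noisy gradients. Stochastic gradient descent (SGD) with step sizes $\gamma h_k$ is commonly modeled [13] by the stochastic differential equation (SDE)
$$dX_t=-h_t\nabla f(X_t)\,dt+h_t\sqrt\gamma\,S(X_t)\,dB_t,\qquad X_0=x_0. \tag{1.1}$$
Here $B$ is a standard Brownian motion, $SS^\top$ is the covariance of the gradient noise, and iteration $k$ corresponds to time $\gamma k$.

Moucer, Taylor and Bach [15] brought performance estimation [5] to continuous time. For ordinary differential equations, they showed that verifying a quadratic Lyapunov function is equivalent to a small linear matrix inequality (LMI), with no smoothness assumption. For SDEs they left two questions open. How can the second-order term of Itô's formula be handled in this framework? And what does a guarantee for (1.1) say about the algorithm, given that the usual approximation constants grow exponentially with time? This work addresses both questions.

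### 1.1. Lyapunov functions

Along the gradient flow, $t(f(X_t)-f_\star)+\frac12\|X_t-x_\star\|^2$ is nonincreasing. Along (1.1) with $h_t=1$, its drift acquires the term $\frac{\gamma t}2\operatorname{Tr}(\nabla^2f\,SS^\top)$. The resulting bound in [15, Section 3.1] requires smoothness and diverges with $t$. With diminishing step sizes, the best rate found there without averaging is $t^{-1/3}$.

We use instead a second trajectory $Y_t$. It is driven by the same Brownian motion as $X_t$, but it has the law of $X_{(1-\delta)t}$. Consider
$$\mathcal V_t=\frac12\|X_t-x_\star\|^2+\frac{\|X_t-Y_t\|^2}{2\delta^2}+\int_0^t\Big(f(X_s)-f_\star+\frac{f(X_s)-f(Y_s)}\delta\Big)ds. \tag{1.2}$$
The objective appears only under an integral, so no Hessian arises. Yet the expectation of the integral nearly telescopes, and for small $\delta$ it controls $t(\mathbf Ef(X_t)-f_\star)$.

### 1.2. Prior works

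For convex SDEs and stochastic differential inclusions, rates for the averaged trajectory are given in [14, 8]. The pointwise rates in [14] need smoothness and decaying noise. Fontaine, De Bortoli and Durmus [7] obtained pointwise rates that are optimal up to logarithms, for smooth functions and polynomial step sizes.

In discrete time, last-iterate analyses usually compare the trajectory with its own past [18, 20], which costs a logarithm. Grimmer and Shen [10], and Condat and Richtárik [4], computed the exact worst case under a variance bound. Their results show that this logarithm is necessary for constant steps when the law of the noise may change at each iteration. For i.i.d. smooth convex losses, the bounds of [9, 17] also contain logarithms. Beretta et al. [2] removed the logarithm for additive i.i.d. noise in dimension one.

Several of our tools have precedents.

- Without noise and as $\delta\to0$, (1.2) gives Brezis's regularization estimate [3].
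- Comparing a solution with a time-rescaled one goes back at least to Bénilan and Crandall [1]. Diffusions run at different speeds were coupled by Kuwada [12] to study curvature-dimension conditions.
- Integral terms in Lyapunov functions are suggested in the conclusion of [15].
- The sign conditions in our LMI are those of the multipliers of Willems and Brockett [19].

For isotropic noise one can also use the decay of the free energy [6]. That argument does not apply to a general covariance, for which (1.1) is not reversible.

### 1.3. Contributions and organization

In Section 2, we introduce Lyapunov functions on time-dilated copies of (1.1), with a necessary and sufficient condition for verifying them.

In Section 3, we derive last-iterate bounds of the same order as the classical bounds for the averaged trajectory. They are dimension-free and, for additive noise, they need no smoothness.

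In Section 4, we show that the constant-step guarantee holds for SGD with Gaussian noise over a horizon exponential in a power of $1/(\gamma L)$. We also show that it fails beyond another such horizon. Discretizing time is therefore enough to create the last-iterate logarithm.

### 1.4. Assumptions

We write $\mathcal F_{\mu,L}$, with $0\leqslant\mu\leqslant L\leqslant\infty$, for the differentiable $\mu$-strongly convex functions with $L$-Lipschitz gradient. Every objective has a minimizer $x_\star$. We set $f_\star=f(x_\star)$, $R=\|x_0-x_\star\|$, and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

The schedule $h$ is continuously differentiable with values in $(0,1]$, and
$$H_t=\int_0^th_s\,ds,\qquad \tilde h_t=h_t+H_t\,\dot h_t/h_t .$$

We study two noise models.

- *Additive noise.* Here $f\in\mathcal F_{0,\infty}$ and $S=\Sigma^{1/2}$ is constant, possibly singular. We set $\sigma^2=\operatorname{Tr}\Sigma$.
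- *Finite sums.* Here $f=\frac1J\sum_{i=1}^Jf_i$ with $f_i\in\mathcal F_{0,L}$, and $S(x)$ has columns $(\nabla f_i(x)-\nabla f(x))/\sqrt J$. We set $\sigma_\star^2=\|S(x_\star)\|_F^2$. Cocoercivity of each $\nabla f_i$ gives
$$\|S(x)-S(y)\|_F^2\leqslant2L\,D_f(x,y). \tag{1.3}$$

In both cases the coefficients are continuous and satisfy one-sided Lipschitz and growth conditions. Hence (1.1) has a unique strong solution [16, Theorem 3.1.1]. The letters $c,C$ denote positive universal constants.

## 2. Lyapunov functions on several copies of an SDE

### 2.1. Time dilation with a common noise

A change of time multiplies the drift by the speed, and the noise by the square root of the speed. All such changes can be realized with one Brownian motion.

**Lemma 2.1.** *Let $\chi$ be continuous and piecewise $C^1$, with $\chi_0=0$ and $\dot\chi>0$. There is an adapted process $Y$, with the law of $(X_{\chi_t})_t$, such that*
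$$dY_t=-\dot\chi_th_{\chi_t}\nabla f(Y_t)\,dt+h_{\chi_t}\sqrt{\gamma\dot\chi_t}\,S(Y_t)\,dB_t .$$
*If $\chi_t=t$ on $[0,t_0]$, then $Y=X$ on $[0,t_0]$.*

*Proof.* Define $B'$ by $B'_{\chi_t}=\int_0^t\sqrt{\dot\chi_s}\,dB_s$. It is a Brownian motion by Lévy's characterization. Let $X'$ solve (1.1) driven by $B'$, and set $Y_t=X'_{\chi_t}$. ∎

### 2.2. Verifying a Lyapunov function

Under additive noise, such copies satisfy
$$dX^i=-\alpha_i\nabla f(X^i)\,dt+s_i\Sigma^{1/2}dB,\qquad i=1,\dots,k,$$
with time-dependent coefficients $\alpha_i>0$ and $s_i$. Given a symmetric matrix $P=(p_{ij})$ and a vector $a$, both depending on time, let
$$\mathcal V_t=\frac12\sum_{i,j}p_{ij}\langle X^i_t-x_\star,X^j_t-x_\star\rangle+\int_0^t\sum_ia_i\,(f(X^i_u)-f_\star)\,du .$$
The entries of $a$ may be negative. The Itô term of $\mathcal V$ is exactly $\frac{\sigma^2}2s^\top Ps$, whatever $f$ is.

**Theorem 2.2.** *At any given time, the following assertions are equivalent.*

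- *The drift of $\mathcal V$ is at most $\frac{\sigma^2}2s^\top Ps$, for every dimension, every $f\in\mathcal F_{0,\infty}$ and all positions of the copies.*
- *The parameters satisfy*
$$\dot P\preccurlyeq0,\qquad p_{ij}\leqslant0\ \ (i\ne j),\qquad P\mathbf 1\geqslant0,\qquad a\leqslant P\alpha. \tag{2.1}$$

*Proof.* Take $x_\star=0$ and $f_\star=0$. The first assertion reads
$$\frac12\sum_{i,j}\dot p_{ij}\langle x^i,x^j\rangle-\sum_i\alpha_i\Big\langle\nabla f(x^i),\sum_jp_{ij}x^j\Big\rangle+\sum_ia_if(x^i)\leqslant0. \tag{2.2}$$
Under (2.1), we have $\sum_jp_{ij}x^j=(P\mathbf 1)_ix^i+\sum_{j\ne i}|p_{ij}|(x^i-x^j)$. By convexity, the inner product of this vector with $\nabla f(x^i)$ is at least $\sum_jp_{ij}f(x^j)$. This gives (2.2).

Conversely, $f=0$ gives $\dot P\preccurlyeq0$. Multiplying $f$ by a large constant shows that (2.2) also holds without its first sum. Take $d=1$ and $f(x)=(x-b)_+$ with $b>0$, smoothed near $b$.

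- With $b=1$, let $x^i\downarrow1$ and let the other points increase to $1$. This gives $(P\mathbf 1)_i\geqslant0$.
- With $b\downarrow0$, take $x^i=2b$, $x^j=-1$ and the other points at $0$. This gives $p_{ij}\leqslant0$.
- With $b\downarrow0$, take $x^j=1$ and the other points at $2b$. This gives $a_j\leqslant(P\alpha)_j$. ∎

## 3. The stochastic gradient flow does not need averaging

### 3.1. Convex functions

**Theorem 3.1.** *Under additive noise, for every $f\in\mathcal F_{0,\infty}$ and every $t>0$,*
$$\mathbf Ef(X_t)-f_\star\leqslant\frac{R^2}{4H_t}+\frac{\gamma\sigma^2}4\left(h_t+\frac1{H_t}\int_0^t\Big(h_s^2+\frac{\tilde h_s^2}4\Big)ds\right).$$
*In particular, for $h_t=1$,*
$$\mathbf Ef(X_t)-f_\star\leqslant\frac{R^2}{4t}+\frac9{16}\gamma\sigma^2. \tag{3.1}$$

*Proof.* Take $x_\star=0$ and $f_\star=0$. We use the time $\tau=H_s$, and set $T=H_t$ and $\theta_\tau=\gamma h_s$. Fix $\delta\in(0,1)$ and $\lambda=1-\delta$. Lemma 2.1 provides two copies,
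$$dX=-\nabla f(X)d\tau+\sqrt{\theta_\tau}\,S\,dB,\qquad dY=-\lambda\nabla f(Y)d\tau+\sqrt{\lambda\theta_{\lambda\tau}}\,S\,dB,$$
where $Y_\tau$ has the law of $X_{\lambda\tau}$. Let $F(\tau)=\mathbf Ef(X_\tau)$. It is lower semicontinuous by Fatou's lemma.

Theorem 2.2 with one copy gives, for $0\leqslant u\leqslant T$,
$$\frac12\mathbf E\|X_T\|^2+\int_u^TF\leqslant\frac12\mathbf E\|X_u\|^2+\frac{\sigma^2}2\int_u^T\theta. \tag{3.2}$$
With two copies, $P=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ and $a=(\delta,-\delta)$, it gives
$$\frac12\mathbf E\|X_T-Y_T\|^2+\delta\int_0^T\big(F(\tau)-F(\lambda\tau)\big)d\tau\leqslant\frac{\sigma^2\delta^2}2\int_0^Tq_\delta^2, \tag{3.3}$$
where $q_\delta(\tau)=(\sqrt{\theta_\tau}-\sqrt{\lambda\theta_{\lambda\tau}})/\delta$. To take these expectations, stop the processes when they leave a large ball and apply Fatou's lemma. The negative integral in (3.3) is integrable by (3.2).

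Set $Z=(X_T-Y_T)/\delta$, $\mathcal E=\frac12\mathbf E(\|X_T\|^2+\|Z\|^2)$, and $A=\frac1{\delta T}\int_{\lambda T}^TF$. A change of variable gives
$$\int_0^T\big(F(\tau)-F(\lambda\tau)\big)d\tau=\delta TA-\frac\delta\lambda\int_0^{\lambda T}F .$$
Divide (3.3) by $\delta^2$ and add (3.2) with $u=0$:
$$\mathcal E+TA\leqslant\frac{R^2}2+\frac{\sigma^2}2\int_0^T(\theta+q_\delta^2)+\frac\delta\lambda\int_0^TF. \tag{3.4}$$
Next, $\frac1{2\delta}\mathbf E(\|Y_T\|^2-\|X_T\|^2)=\mathbf E(\frac\delta2\|Z\|^2-\langle Z,X_T\rangle)\leqslant(1+\delta)\mathcal E$. So (3.2) with $u=\lambda T$ gives
$$TA\leqslant(1+\delta)\mathcal E+\frac{\sigma^2}{2\delta}\int_{\lambda T}^T\theta. \tag{3.5}$$
Add $1+\delta$ times (3.4) to (3.5), and let $\delta\to0$. We have $\liminf A\geqslant F(T)$, and $q_\delta\to(\theta+\tau\theta')/(2\sqrt\theta)$ uniformly. Therefore
$$2TF(T)\leqslant\frac{R^2}2+\frac{\sigma^2}2\left(T\theta_T+\int_0^T\Big(\theta+\frac{(\theta+\tau\theta')^2}{4\theta}\Big)d\tau\right).$$
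Substituting $d\tau=h_s\,ds$ and $\theta+\tau\theta'=\gamma\tilde h_s$ concludes the proof. ∎

Simple examples show that little is lost.

**Proposition 3.2.** *Fix $h,t,R,\gamma,\sigma$. The supremum of $\mathbf Ef(X_t)-f_\star$ over problems with additive noise is at least*
$$\frac{R^2+\gamma\sigma^2\int_0^th_s^2\,ds}{4eH_t}.$$
*For $h_t=1$, it is at least $\frac{R^2}{4t}+\frac12\gamma\sigma^2$.*

*Proof.* The first bound follows by solving (1.1) for $f(x)=x^2/(4H_t)$ on $\mathbf R$.

For the second, take $f(x)=\phi(x_1)+b|x_2|^p$ with $p>1$, start at $(R,0)$, and put all the noise on $x_2$. Huber functions $\phi$ approaching $R|x_1|/(2t)$ contribute $R^2/(4t)$ in the limit. For the second coordinate, increasing $b$ amounts to increasing time, by Brownian scaling. Under the limiting Gibbs law, $b|x_2|^p$ has mean $\gamma\sigma^2/(2p)$. Let $b\to\infty$, using Fatou's lemma, and then let $p\downarrow1$. ∎

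For $h_t=(t+1)^{-\alpha}$ with $0\leqslant\alpha<1$, we have $|\tilde h_t|\leqslant h_t/(1-\alpha)$ and $h_tH_t\leqslant\int_0^th_s^2ds$. The upper and lower bounds then agree up to a factor depending only on $\alpha$. The worst case has order $t^{-\alpha}$ for $\alpha<\frac12$, order $t^{\alpha-1}$ for $\alpha>\frac12$, and order $t^{-1/2}\log t$ for $\alpha=\frac12$. This last logarithm comes from $\int h^2$, as in the classical bound for the averaged trajectory.

### 3.2. Strongly convex functions

With steps of order $1/(\mu t)$, the last iterate of the subgradient method loses a logarithm on nonsmooth strongly convex functions [11]. The flow does not.

**Corollary 3.3.** *Let $f\in\mathcal F_{\mu,\infty}$ with $\mu>0$, let the noise be additive, and let $h_t=(1+\mu t/2)^{-1}$. For $t\geqslant2/\mu$,*
$$\mathbf Ef(X_t)-f_\star\leqslant3\mu R^2h_t^4+\gamma\sigma^2h_t .$$

*Proof.* Itô's formula for $h_s^{-4}\|X_s-x_\star\|^2$ gives $\mathbf E\|X_s-x_\star\|^2\leqslant R^2h_s^4+\frac{2\gamma\sigma^2}{3\mu}h_s$.

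Choose $s$ with $h_s=2h_t$, and apply Theorem 3.1 on $[s,t]$, conditionally on $X_s$. On this interval, $\int h=\frac2\mu\log2$ and $\int h^2=\frac2\mu h_t$, and the restarted schedule satisfies $0\leqslant\tilde h\leqslant h$. The two resulting constants are $\frac2{\log2}\leqslant3$ and $\frac1{6\log2}+\frac14+\frac5{16\log2}\leqslant1$. ∎

### 3.3. Finite sums

When the noise depends on the state, the slack in the convexity inequalities absorbs the difference between the noises of the two copies. No uniform variance bound is needed.

**Theorem 3.4.** *Consider a finite sum with $\gamma L\leqslant\frac12$, and a schedule with $|\tilde h|\leqslant bh$ for some constant $b$. Then*
$$\mathbf Ef(X_t)-f_\star\leqslant\frac{1+b^2}{H_t}\left(\frac{R^2}2+\gamma\sigma_\star^2\int_0^th_s^2\,ds\right).$$

*Proof.* Keep the notation of the proof of Theorem 3.1. By (1.3), the drift of $\frac12\|X\|^2$ is
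$$-f(X)-D_f(0,X)+\tfrac\theta2\|S(X)\|_F^2\leqslant-f(X)+\theta\sigma_\star^2 .$$
Hence $\int_0^TF\leqslant I$, where $I=\frac{R^2}2+\sigma_\star^2\int_0^T\theta$.

The drift of $\frac12\|X-Y\|^2$ is at most
$$-\delta\big(f(X)-f(Y)\big)+\delta^2q_\delta^2\|S(X)\|_F^2+\gamma\|S(X)-S(Y)\|_F^2-D_f(Y,X).$$
The last two terms have a nonpositive sum by (1.3). Also $\|S(X)\|_F^2\leqslant2\sigma_\star^2+4Lf(X)$. Integrate, divide by $\delta^2$ and let $\delta\to0$:
$$TF(T)\leqslant\int_0^TF+\frac{b^2}4\int_0^T\theta\,(2\sigma_\star^2+4LF)\leqslant(1+b^2)I .\qquad∎$$

For example, if the $f_i$ share a minimizer and $h_t=1$, then $\mathbf Ef(X_t)-f_\star\leqslant R^2/t$.

## 4. Discretizing the flow

We now study the algorithm closest to (1.1), namely SGD with additive Gaussian noise:
$$x_{k+1}=x_k-\gamma\big(\nabla f(x_k)+\xi_k\big),\qquad \xi_k\sim\mathcal N(0,\Sigma)\ \text{i.i.d.} \tag{4.1}$$
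This is the Euler scheme of (1.1) with $h_t=1$. Throughout this section, $f\in\mathcal F_{0,L}$ and $\ell=\gamma L$.

### 4.1. The guarantee survives for exponentially many iterations

**Theorem 4.1.** *Let $N\geqslant1$ and $\Delta=\ell^{1/5}+\ell^{1/4}\log N$. If $\Delta\leqslant c$, then in every dimension and for every $\Sigma$,*
$$\mathbf Ef(x_N)-f_\star\leqslant(1+C\Delta)\left(\frac{R^2}{4\gamma N}+\frac9{16}\gamma\sigma^2\right).$$

*Proof.* The interpolated algorithm satisfies the inequalities of Section 3 up to an error of order $\ell$. This error prevents letting $\delta\to0$, so we use one time change at each dyadic scale. Details are in Appendix A. ∎

**Remark 4.2.** For fixed $L,R,\sigma>0$, the constant step $\gamma=2R/(3\sigma\sqrt N)$ gives the bound $(\frac34+o(1))R\sigma/\sqrt N$. Under a variance bound alone, the best schedule gives $(1+o(1))R\sigma/\sqrt N$, and constant steps do not reach this order [10].

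### 4.2. The guarantee does not survive forever

The logarithm in Theorem 4.1 cannot be removed, for any step size.

**Theorem 4.3.** *Let $L,\sigma,\gamma>0$ and $N$ satisfy $\ell\leqslant1$ and $\ell N\geqslant C$. There exist a dimension $d$, a function $f\in\mathcal F_{0,L}$, a covariance $\Sigma$ of trace $\sigma^2$, and a starting point with $R^2\leqslant\gamma^2\sigma^2N$, such that (4.1) satisfies*
$$\mathbf Ef(x_N)-f_\star\geqslant c\,\gamma\sigma^2\,\frac{\ell^2}{\log(2/\ell)}\,\log(\ell N).$$

*Proof.* See Appendix B. ∎

On the same problem, (3.1) bounds the error of the SDE at time $\gamma N$ by $\frac{13}{16}\gamma\sigma^2$.

The construction uses the fact that a number of iterations cannot be dilated continuously. The objective is a sum of three convex functions.

- The first turns each noise sample into a high-order tensor. Two sequences of such tensors can overlap at best one to one, which defeats the coupling of Lemma 2.1.
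- The second uses these tensors as a clock. When about $2^j$ iterations remain, it steers them into a subspace of curvature about $2^{-j}/\gamma$.
- The third is the quadratic with these curvatures. It collects a fixed amount from each scale, as in the lower bounds of [11, 10].

**Corollary 4.4.** *Let $N_\ell$ be the first horizon at which (4.1) exceeds twice the bound (3.1), taken at $t=\gamma N$, on some problem with $\gamma L=\ell$. For all small $\ell$,*
$$c\,\ell^{-1/4}\leqslant\log N_\ell\leqslant C\,\ell^{-2}\log(2/\ell).$$

*Proof.* Combine Theorems 4.1 and 4.3. ∎

## 5. Conclusion and future work

A second, time-dilated trajectory removes the Hessian from Lyapunov analyses of stochastic gradient flows. The resulting last-iterate guarantees have optimal order. For Gaussian noise and constant steps, they hold for the algorithm over exponentially long horizons, but not uniformly in time.

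Some gaps remain. Theorem 2.2 is exact for its family of Lyapunov functions, but we only know that the best noise constant in (3.1) lies in $[\frac12,\frac9{16}]$. The exponents in Corollary 4.4 do not match. The covariance in Theorem 4.3 is singular, and we do not know whether isotropic noise can produce a logarithm. Finally, our upper bounds use the structure of the noise, and they do not cover an arbitrary bounded state-dependent covariance.

## Appendix A. Proof for Theorem 4.1

Replacing $f$ by $\gamma f$ and $\Sigma$ by $\gamma^2\Sigma$, we may take $\gamma=1$ and $L=\ell$. Let $x_\star=0$ and $f_\star=0$. The case $R=\sigma=0$ is trivial, and $\ell$ is small by assumption.

Interpolate the algorithm by $dX_t=-g_t\,dt+\Sigma^{1/2}dB_t$, where $g_t=\nabla f(X_{\lfloor t\rfloor})$. Define
$$F(t)=\mathbf Ef(X_t),\qquad \mathcal B(t)=\frac{R^2}{4t}+\frac9{16}\sigma^2,\qquad \Theta=\max\Big(1,\sup_{0<t\leqslant N}\frac{F(t)}{\mathcal B(t)}\Big)<\infty .$$
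It suffices to prove $F(T)\leqslant(1+C\Theta\Delta)\mathcal B(T)$ for all $T\leqslant N$. Indeed, this gives $\Theta\leqslant1+C\Theta\Delta$, and so $\Theta\leqslant1+2C\Delta$.

Gradient steps are nonexpansive, so $F(T)\leqslant\frac\ell2(R^2+\sigma^2T)$. This is at most $\mathcal B(T)$ when $T\leqslant1/(2\ell)$. Fix a larger $T$, and write $\mathcal B=\mathcal B(T)$ and $A(r)=\frac1r\int_{T-r}^TF$.

### A.1. Inexact Lyapunov inequalities

For every $y$, convexity gives
$$\langle g_t,X_t-y\rangle\geqslant f(X_t)-f(y)-D_f(X_t,X_{\lfloor t\rfloor}).$$
The mean error $e(t)=\mathbf ED_f(X_t,X_{\lfloor t\rfloor})$ is at most $\frac\ell2(\sigma^2+\mathbf E\|g_t\|^2)$. Cocoercivity gives $\mathbf E\|x_{k+1}\|^2\leqslant\mathbf E\|x_k\|^2-\mathbf E\|g_k\|^2+\sigma^2$, and $\|\nabla f\|^2\leqslant2\ell f$. Therefore
$$\int_0^Te\leqslant C\ell T\mathcal B,\qquad F\leqslant4\Theta\mathcal B\ \text{ on }[T/4,T],\qquad e\leqslant C\ell\Theta\mathcal B\ \text{ on }[T/2,T]. \tag{A.1}$$
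Inequality (3.2) holds with the extra term $\int_u^Te$ on the right. In particular, $\int_0^TF\leqslant CT\mathcal B$.

The process $X$ is a non-anticipative function of $B$, so the construction of Lemma 2.1 applies to it. If $\chi_t=t$ up to $t_0$ and $0<\dot\chi\leqslant1$, Itô's formula gives
$$\frac12\mathbf E\|X_T-Y_T\|^2+\int_{t_0}^T(1-\dot\chi_t)\big(F(t)-F(\chi_t)\big)dt\leqslant\frac{\sigma^2}2\int_{t_0}^T\big(1-\sqrt{\dot\chi_t}\big)^2dt+2\int_{t_0}^Te. \tag{A.2}$$

### A.2. The largest scale

Take $\chi_t=(1-\delta)t$. Then (3.4) and (3.5) hold with $\theta=1$ and $q_\delta=\frac12+O(\delta)$, each with an extra term at most $3\delta^{-2}\int_0^Te$. Combining them as before gives $A(\delta T)\leqslant(1+C\delta+C\ell/\delta^2)\mathcal B$. With $\delta_0=\ell^{2/5}$,
$$A(\delta_0T)\leqslant(1+C\ell^{1/5})\mathcal B. \tag{A.3}$$

### A.3. From one scale to the next

Let $\sqrt\ell\leqslant\delta\leqslant\frac14$ and $r\leqslant\delta T/4$. We claim that
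$$A(r)-A(2r)\leqslant C\sqrt\delta\,\Theta\mathcal B. \tag{A.4}$$
Set $t_0=T-r-r/\delta\geqslant T/2$. Choose $\dot\chi=1-\delta$ on $[t_0,T-r]$, and $\dot\chi=1-\sqrt\delta$ on $[T-r,T]$. Then $\chi_{T-r}=T-2r$.

By (A.1), the right side of (A.2) is at most $\sigma^2\delta r+C\ell\Theta\mathcal Br/\delta\leqslant C\delta r\Theta\mathcal B$.

On the left side, the first interval contributes
$$\delta\int_{t_0}^{T-r}F-\frac\delta{1-\delta}\int_{t_0}^{T-2r}F\geqslant-C\delta r\Theta\mathcal B .$$
The second interval contributes at least
$$\sqrt\delta\int_{T-r}^TF-\frac{\sqrt\delta}{1-\sqrt\delta}\int_{T-2r}^{T-r}F\geqslant2\sqrt\delta\,r\,\big(A(r)-A(2r)\big)-C\delta r\Theta\mathcal B .$$
This proves (A.4).

### A.4. Summing over scales

Apply (A.4) with $r=2^{-j}\delta_0T$ and $\delta=\max(\sqrt\ell,4r/T)$, for $j=1,2,\dots$, until $r\leqslant1$. The values of $\sqrt\delta$ sum to at most $C(\sqrt{\delta_0}+\ell^{1/4}\log N)=C\Delta$. With (A.3), we obtain some $r\leqslant1$ such that $A(r)\leqslant(1+C\Theta\Delta)\mathcal B$.

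Finally, for $t\in[T-1,T]$, smoothness gives
$$F(T)-F(t)\leqslant-\mathbf E\Big\langle\nabla f(X_t),\int_t^Tg_s\,ds\Big\rangle+\frac\ell2\mathbf E\|X_T-X_t\|^2\leqslant C\ell\Theta\mathcal B .$$
Hence $F(T)\leqslant A(r)+C\ell\Theta\mathcal B$, which concludes the proof. ∎

## Appendix B. Proof for Theorem 4.3

The notation of this appendix is independent of the previous proofs. By the scaling $f(x)=\gamma\sigma^2\bar f(x/(\gamma\sigma))$, we may take $\gamma=\sigma=1$ and $L=\ell$. The noise is symmetric, so we write the algorithm as $x_{t+1}=x_t-\nabla f(x_t)+\xi_t$.

Let $M=\ell N$ be larger than a universal constant, and set
$$m=\lceil NM^{-1/2}\rceil,\qquad r_0=NM^{-1/8},\qquad\varepsilon=M^{-3/16}.$$
Then
$$m/r_0\leqslant2\varepsilon^2,\qquad 1/(\ell m)\leqslant\varepsilon,\qquad \varepsilon N\leqslant r_0,\qquad 1/r_0\leqslant\ell/2. \tag{B.1}$$

We use three sequences indexed by an *age* $a\in\mathbf N$. They are affine between the ages below and constant after $3m$.

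| $a$ | $0$ | $m$ | $2m$ | $3m$ |
|---|---|---|---|---|
| $u_a$ | $1$ | $1/2$ | $1/6$ | $0$ |
| $\pi_a$ | $0$ | $1$ | $0$ | $0$ |
| $\vartheta_a$ | $0$ | $0$ | $1$ | $1$ |

Set $\theta=\ell/8$, $q=1-\theta/50$ and $\tau=10^{-3}$. Choose an even integer $n\geqslant2$ with
$$n^2q^{n-2}\leqslant\tau\theta,\qquad n\leqslant C\theta^{-1}\log(1/\theta). \tag{B.2}$$

### B.1. Labels

Consider $\omega\in\mathbf R^{3m}$ with $|\omega_k|\leqslant2^{-k}\theta/500$, extended by zero outside $1\leqslant k\leqslant3m$. Consider the autoregression
$$e_{t+1}=(1-\theta)e_t+\sum_{j\geqslant0}(\omega_j-\omega_{j+1})e_{t-j}+\xi_t/\rho, \tag{B.3}$$
where the $\xi_t$ are orthonormal. Its coefficients have absolute sum at most $1-0.99\theta$, so it has a causal stationary solution.

Choose $\rho>0$ so that $\|e_t\|=1$, and let $g(k)=\langle e_t,e_{t+k}\rangle$. Both $\rho$ and $g$ depend continuously on $\omega$. Taking norms in (B.3) gives $\theta\leqslant\rho^{-2}\leqslant3\theta$.

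For $k\geqslant0$, we have $g(k+1)=(1-\theta)g(k)+\sum_j(\omega_j-\omega_{j+1})g(k-j)$. Since $|g|\leqslant1$ and $\sum_j|\omega_j-\omega_{j+1}|(1-0.99\theta)^{-j}\leqslant0.01\theta$, induction gives
$$g(1)\geqslant1-1.01\theta,\qquad|g(k)|\leqslant(1-0.99\theta)^{|k|}\leqslant q^{|k|}. \tag{B.4}$$
By (B.2), the map $\omega\mapsto(\theta u_{k-1}g(k)^{n-1})_k$ sends the above box into itself. By Brouwer's theorem, we may therefore assume that
$$\omega_k=\theta u_{k-1}g(k)^{n-1},\qquad k\geqslant1. \tag{B.5}$$

Inequalities (B.2) and (B.4) also give
$$\sum_{k\in\mathbf Z}|g(k)|\leqslant3/\theta,\qquad\sum_{k\ne0}n|k|\,|g(k)|^{n-1}\leqslant\tau. \tag{B.6}$$

Call a finite sequence of vectors a *label sequence* if its Gram matrix is $(g(a-b))_{a,b}$. By (B.6), the tensors $e_a^{\otimes n}$ then have a Gram matrix with spectrum in $[\frac12,2]$. Let $\kappa=\sum_{k\in\mathbf Z}g(k)^n\in[1,2]$.

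### B.2. Labels overlap at best one to one

**Lemma B.1.** *Let $(e_a)_{a\geqslant0}$ and $(e'_b)_{b\geqslant0}$ be label sequences, and let $\Gamma_{ab}=\langle e_a,e'_b\rangle^n\geqslant0$. For all $k,k'$,*
$$\sum_{a<k,\ b<k'}\Gamma_{ab}\leqslant\kappa\min(k,k')+1. \tag{B.7}$$
*If the two sequences coincide and $k$ is at most their length, then*
$$\sum_b\Big|\sum_{a<k}\Gamma_{ab}-\kappa\mathbf 1_{b<k}\Big|\leqslant1. \tag{B.8}$$

*Proof.* Inequality (B.8) follows from (B.6). For (B.7), by symmetry it suffices to bound the sum of the first $k$ full rows by $\kappa k+1$. The first bound in (B.6) gives $\sum_b\langle v,e'_b\rangle^2\leqslant3\|v\|^2/\theta$ for every vector $v$.

*Matching.* Measure distances between unit vectors by $\min(\|e-e'\|,\|e+e'\|)$. By (B.4), consecutive labels are at a distance in $[1.40\sqrt\theta,1.43\sqrt\theta]$. Other pairs of distinct labels are at distance at least $1.92\sqrt\theta$.

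Say that $a$ and $b$ are *matched* if $e_a$ and $e'_b$ are within $0.2\sqrt\theta$. Each index has at most one partner, and consecutive matched rows have consecutive partners. Unmatched pairs satisfy $|\langle e_a,e'_b\rangle|\leqslant q$. In particular, a row with no partner has sum at most $3q^{n-2}/\theta\leqslant3\tau$.

*A run of matched rows.* Let $I$ be a maximal interval of matched rows among the first $k$. The sign realizing the distance is constant on $I$, since $g(1)>0.4\sqrt\theta$. After shifting, reversing or negating $e'$, we may thus write $e_a=e'_a+v_a$ for $a\in I$, with $\|v_a\|\leqslant0.2\sqrt\theta$.

Then $\Gamma_{aa}\leqslant1-\|v_a\|^2/2$. For $b\ne a$, Taylor's formula on $[-q,q]$ gives
$$\Gamma_{ab}\leqslant g(a-b)^n+n\,g(a-b)^{n-1}\langle v_a,e'_b\rangle+\tfrac12n^2q^{n-2}\langle v_a,e'_b\rangle^2 .$$
We sum over $a\in I$ and $b\ne a$.

- The quadratic terms contribute at most $\frac32\tau\sum_I\|v_a\|^2$.
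- For $b\in I$, equality of the Gram matrices gives $\langle v_a,e'_b\rangle+\langle v_b,e'_a\rangle=-\langle v_a,v_b\rangle$. By (B.6), these linear terms contribute at most $\tau\sum_I\|v_a\|^2$.
- For each $j\ne0$, at most $|j|$ pairs have $a\in I$, $b\notin I$ and $a-b=j$. By (B.6), these linear terms contribute at most $\tau$.

The first two contributions are absorbed by the loss in $\Gamma_{aa}$. So the rows in $I$ sum to at most $\kappa|I|+\tau$.

The number of runs is at most one more than the number of unmatched rows. Since $4\tau\leqslant\kappa$, the total is at most $\kappa k+\tau$. ∎

### B.3. Profiles

Each label will carry a vector that depends on its age. These vectors lie in
$$\mathcal H=\mathbf R\times L^2\big((0,\infty),dx/x\big)\times\mathbf R^K,\qquad K=\lfloor\log_2(N/r_0)\rfloor .$$
We identify each factor with a subspace of $\mathcal H$, and write $\mathbf u=(1,0,0)$. Only finitely many functions are used, so we may replace $L^2$ by their span.

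Let $\beta=1/15$. For $1\leqslant j\leqslant K$, let $\mu_j=2^{-j}/r_0$ and $\psi_j(r)=(1-|\log_2(r/r_0)-j|)_+$. Let $Q$ act as $\operatorname{diag}(\mu_j)$ on $\mathbf R^K$, and as zero on the other factors. Define
$$V_{r,a}(x)=\beta\frac{r^2}{x^2}\mathbf 1_{x\geqslant r+a},\qquad p_r(x)=-\frac{\beta r}{2x}\mathbf 1_{x\geqslant r},\qquad U_{r,a}=\frac\beta7\big((1-\mu_j)^a\psi_j(r+a)\big)_j .$$
Put $W_{r,a}=V_{r,a}+U_{r,a}$ and $z_r=W_{r,0}$. The vectors $W_{r,a}$ and $p_r$ have norm at most $\beta$.

For $0\leqslant t\leqslant N$ and $0\leqslant a\leqslant N^2+t$, write $r=r_0+N-t$ and define
$$P_t(a)=u_a\mathbf u+\pi_ap_{r+a}+\vartheta_aW_{r,a}.$$
For $t<N$, define
$$G_t(a)=P_t(a)-P_{t+1}(a+1)-QP_t(a).$$

**Lemma B.2.** *We have $P_t(0)=\mathbf u$, and*
$$\sum_a\|P_0(a)\|^2\leqslant N,\qquad\sum_a\|G_t(a)\|^2\leqslant C/m,\qquad\sum_a\langle P_N(a),QP_N(a)\rangle\geqslant c\log M. \tag{B.9}$$
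*Moreover, there are numbers $|\eta_t|\leqslant\frac18$ such that, for all $t,s<N$ and every $\Gamma$ as in Lemma B.1,*
$$\sum_{a,b}\Gamma_{ab}\langle G_t(a),P_s(b)\rangle\leqslant\kappa\big(\tfrac12+\eta_t+\eta_s\big)+C\varepsilon. \tag{B.10}$$
*If $s=t$ and the label sequences coincide, the left side equals $\kappa(\frac12+2\eta_t)+O(\varepsilon)$.*

*Proof.* Let $r$ and $r'$ correspond to $t$ and $s$, and let $\bar r=\max(r,r')$. Write $z=z_r$, $p=p_r$, $z'=z_{r'}$ and $p'=p_{r'}$.

The sum $r+a$ is unchanged when $t$ and $a$ both increase by one. Hence
$$G_t(a)=G^1_t(a)+\frac{2r-1}{r^2}\,\vartheta_aV_{r,a}, \tag{B.11}$$
where
$$G^1_t(a)=(u_a-u_{a+1})\mathbf u+(\pi_a-\pi_{a+1})p_{r+a}+(\vartheta_a-\vartheta_{a+1})W_{r-1,a+1}.$$
For $a\leqslant3m$, we have $p_{r+a}=p+O(\sqrt{m/r})$, and both $W_{r,a}$ and $W_{r-1,a+1}$ equal $z+O(\sqrt{m/r})$. By (B.1),
$$G^1_t(a)=\frac1m\sum_{i=1}^3\mathbf 1_{a<im}\,d_i+O(\varepsilon/m)\mathbf 1_{a<3m},$$
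with $d_1=\frac16\mathbf u+z-2p$, $d_2=\frac16\mathbf u+p-z$ and $d_3=\frac16\mathbf u$.

*Sizes.* The first two bounds in (B.9) follow from these formulas, from $\sum_a\|V_{r,a}\|^2\leqslant\beta^2r$, and from $U_{r,a}=0$ for $a\geqslant2N$.

For the third, fix $j$ and consider the ages with $2^jr_0\leqslant r_0+a\leqslant2^{j+1/2}r_0$. There are at least $c/\mu_j$ of them. They satisfy $\vartheta_a=1$, $\psi_j(r_0+a)\geqslant\frac12$ and $(1-\mu_j)^a\geqslant c$. So each $j$ contributes a constant, and $K\geqslant c\log M$.

*First term of (B.11).* For $b\leqslant3m$, let $\phi_i(b)=\langle d_i,u_b\mathbf u+\pi_bp'+\vartheta_bz'\rangle$. When $b$ increases by one, the part along $\mathbf u$ decreases by at least $1/(36m)$. The rest changes by at most $6\beta^2/m\leqslant1/(36m)$. So $\phi_i$ is nonincreasing.

For $i=1,2$ and $b\geqslant3m$, we have
$$\phi_i(im)\geqslant\tfrac1{36}-3\beta^2\geqslant3\beta^2\geqslant\langle d_i,P_s(b)\rangle .$$
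For $i=3$ and $b\geqslant3m$, both $\phi_3(3m)$ and $\langle d_3,P_s(b)\rangle$ vanish. Thus, for all $i$ and $b$,
$$\langle d_i,P_s(b)\rangle\leqslant\phi_i(\min(b,im))+C\varepsilon .$$
The right side is nonnegative and nonincreasing in $b$. It is therefore a nonnegative combination of indicators of initial intervals, and (B.7) applies:
$$\begin{aligned}\sum_{a,b}\Gamma_{ab}\langle G^1_t(a),P_s(b)\rangle&\leqslant\frac\kappa m\sum_{i=1}^3\sum_{b<im}\phi_i(b)+C\varepsilon\\&=\frac\kappa2\big(1-\langle z,z'\rangle+\langle p,z'\rangle-\langle z,p'\rangle\big)+O(\varepsilon).\end{aligned} \tag{B.12}$$

*Second term of (B.11).* Pointwise, $V\geqslant0$ and $p\leqslant0$. So this term contributes at most $\frac2r\sum_{a,b}\Gamma_{ab}\langle V_{r,a},V_{r',b}\rangle$. Applying (B.7) for each $x$ bounds it by
$$\frac{2\beta^2}r\int_{\bar r}^\infty\frac{r^2r'^2}{x^4}\big(\kappa(x-\bar r)+3\big)\frac{dx}x=\kappa\,\frac{\beta^2rr'^2}{6\bar r^3}+O(\varepsilon). \tag{B.13}$$

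*Equality case.* If $s=t$ and the labels coincide, (B.8) turns both estimates into equalities up to $O(\varepsilon)$. In (B.13), the ages below $2m$ account for $O(m/r)$, and the missing ages above $N^2$ account for $O(N^{-3})$.

*Adding the two terms.* Direct integration gives
$$\langle V_{r,0},V_{r',0}\rangle=\frac{\beta^2r^2r'^2}{4\bar r^4},\qquad\langle p,z'\rangle=-\frac{\beta^2rr'^2}{6\bar r^3}.$$
Let $\varsigma=\min(r,r')/\bar r$. Up to $O(\varepsilon)$, the sum of (B.12) and (B.13) is $\kappa$ times
$$\frac12+\frac{\beta^2}{24}(2\varsigma-\varsigma^2)-\frac12\langle U_{r,0},U_{r',0}\rangle=\frac12+\eta_t+\eta_s-\frac{\beta^2}{24}(1-\varsigma)^2+\frac14\|U_{r,0}-U_{r',0}\|^2,$$
where $\eta_t=\beta^2/48-\|U_{r,0}\|^2/4$.

Finally, $\|\psi(r)-\psi(r')\|^2\leqslant2\min(1,\log_2^2\varsigma)\leqslant8(1-\varsigma)^2$. Since $\frac2{49}<\frac1{24}$, the last two terms above have a nonpositive sum. ∎

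### B.4. The objective function

Let $D$ be large. The variable is
$$x=(y,Y)\in\mathbf R^D\times\big((\mathbf R^D)^{\otimes n}\otimes\mathcal H\big).$$
The noise acts on $y$ only, with covariance $I_D/D$. Set
$$\lambda=\frac1{2\theta}=\frac4\ell,\qquad\delta^2=\frac{\theta^2\rho^2}n\in\Big[\frac\theta{3n},\frac\theta n\Big].$$
Define two convex functions:
$$\varphi_1(x)=\max\Big\{0,\ \max_{\|e\|=1}\ \theta\rho\langle e,y\rangle-\delta\langle e^{\otimes n}\otimes\mathbf u,Y\rangle\Big\},$$
$$\varphi_2(x)=\max\Big\{\frac{\kappa\delta^2}8,\ \max_{t,\,(e_a)}\ \delta\sum_a\langle e_a^{\otimes n}\otimes G_t(a),Y\rangle-\kappa\delta^2\eta_t\Big\}.$$
The last maximum is over $0\leqslant t<N$ and all label sequences $(e_a)_{0\leqslant a\leqslant N^2+t}$ in $\mathbf R^D$.

For $i=1,2$, let $f_i(x)=\min_{x'}\varphi_i(x')+\|x-x'\|^2/(2\lambda)$ be the Moreau envelope of $\varphi_i$. It is convex and $\ell/4$-smooth. Let $f_3(x)=\frac12\langle Y,(I\otimes Q)Y\rangle$, and set
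$$f=f_1+f_2+f_3 .$$
By (B.1), $f\in\mathcal F_{0,\ell}$. Each of the three terms is minimized at $0$, so $f-f_\star\geqslant f_3$.

**An ideal trajectory.** Fix a label sequence $e_{-N^2-1},\dots,e_0$ in $\mathbf R^D$. Suppose for now that $\xi_0,\dots,\xi_{N-1}$ are orthonormal and orthogonal to these labels. Then (B.3) extends the sequence as a label sequence. Define $\hat x_t=(\hat y_t,\hat Y_t)$ by
$$\hat y_t=\rho\Big(e_t+\sum_{k\geqslant1}\omega_ke_{t-k}\Big),\qquad\hat Y_t=\delta\sum_ae_{t-1-a}^{\otimes n}\otimes P_t(a).$$
The starting point is $x_0=\hat x_0$. It does not depend on the noise, and $\|x_0\|^2\leqslant4\rho^2+2\delta^2N\leqslant N$.

By construction,
$$\hat x_{t+1}=\hat x_t-\hat g_t+\xi_t,\qquad \hat g_t=\hat g_t^1+\hat g^2_t+\nabla f_3(\hat x_t),$$
where
$$\hat g^1_t=\big(\theta\rho\,e_t,\ -\delta\,e_t^{\otimes n}\otimes\mathbf u\big),\qquad\hat g_t^2=\Big(0,\ \delta\sum_ae_{t-1-a}^{\otimes n}\otimes G_t(a)\Big).$$

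**The vector $\hat g^1_t$ is the gradient of $f_1$ at $\hat x_t$.** It suffices to show that $\hat g_t^1\in\partial\varphi_1(\hat x_t-\lambda\hat g^1_t)$. Write $s_k=\langle e,e_{t-k}\rangle$. By (B.5), the expression maximized over $e$ in $\varphi_1$ equals, at this point,
$$\lambda\delta^2(ns_0-s_0^n)+\delta^2\sum_{k\geqslant1}u_{k-1}\big(n\,g(k)^{n-1}s_k-s_k^n\big).$$
Since $n$ is even, each term is maximized at $s_k=g(k)$, where it is nonnegative. So $e=e_t$ attains the maximum, which proves the claim.

**The vector $\hat g^2_t$ is an approximate subgradient of $f_2$ at $\hat x_t$.** Let $\Lambda(x)=\langle\hat g_t^2,x\rangle-\kappa\delta^2\eta_t$. Then $\varphi_2\geqslant\Lambda$, so $f_2\geqslant\Lambda-\frac\lambda2\|\hat g^2_t\|^2$. By (B.1) and (B.9), we have $\lambda\|\hat g^2_t\|^2\leqslant C\delta^2\varepsilon$.

On the other hand, (B.10) and its equality case give
$$f_2(\hat x_t)\leqslant\varphi_2(\hat x_t)\leqslant\kappa\delta^2\big(\tfrac12+\eta_t\big)+C\delta^2\varepsilon\leqslant\Lambda(\hat x_t)+C\delta^2\varepsilon .$$
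Summing the three parts of $f$, we obtain, for all $x$,
$$f(x)\geqslant f(\hat x_t)+\langle\hat g_t,x-\hat x_t\rangle-C\delta^2\varepsilon. \tag{B.14}$$

### B.5. The algorithm follows the ideal trajectory

Let $x_t$ be the iterates driven by the same orthonormal $\xi_t$, and let $v=\nabla f(x_t)-\hat g_t$. Convexity and $1$-smoothness give
$$f(x_t-v)\leqslant f(\hat x_t)+\langle\nabla f(x_t),x_t-v-\hat x_t\rangle+\tfrac12\|v\|^2 .$$
Comparing with (B.14) at $x=x_t-v$ yields $\langle v,x_t-\hat x_t\rangle\geqslant\frac12\|v\|^2-C\delta^2\varepsilon$. Hence
$$\|x_{t+1}-\hat x_{t+1}\|^2\leqslant\|x_t-\hat x_t\|^2+C\delta^2\varepsilon .$$
By (B.1), $\|x_N-\hat x_N\|^2\leqslant C\delta^2r_0$.

Now let the $\xi_t$ be Gaussian. Apply the Gram–Schmidt procedure to them, after the fixed initial labels. As $D\to\infty$, this changes each $\xi_t$ by a quantity that tends to zero in probability. None of $N$, $n$, $\delta$ or the constants above depends on $D$. Gradient steps are nonexpansive, so for large $D$ the bound $\|x_N-\hat x_N\|^2\leqslant C\delta^2r_0$ still holds with probability at least $\frac12$.

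On this event, using $Q\preccurlyeq I/r_0$ and (B.9),
$$f(x_N)-f_\star\geqslant f_3(x_N)\geqslant\frac12f_3(\hat x_N)-\frac{\|x_N-\hat x_N\|^2}{2r_0}\geqslant\delta^2(c\log M-C).$$
Finally, (B.2) gives $\delta^2\geqslant c\ell^2/\log(2/\ell)$. This proves Theorem 4.3. ∎
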